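# Minimax rates and data-driven tuning for plug-in support estimators

Claude

*Autonomous unpublished manuscript*

We study the estimation of the compact support of a multivariate density by a level set of a kernel estimator, with respect to the measure-based distance $d_\mu$. A risk bound is proved for every such density and for a class of nonnegative kernels which includes the Gaussian one. It yields the minimax rate, up to constants, over anisotropic Nikolskii classes with a prescribed sharpness order, for integrability indices at least one and a large enough radius. No shape restriction is imposed.

When the sharpness condition is two-sided, a sample-splitting rule attains this rate without knowing the smoothness or the sharpness. The rule has one penalty constant, which must be large enough in terms of the radius and of a lower bound for the smoothness.

*Key words and phrases.* Support estimation, kernel density estimators, sharpness order, Nikolskii classes, minimax rates, adaptation.

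## 1. Introduction.

**1.1. The problem: earlier results.** Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ on $\mathbb R^d$ with density $f$ and compact support $S$. We take $f=0$ off $S$. The error of an estimate $T$ of $S$ is measured by $d_\mu(T,S)=\mu(T\Delta S)$, where $\mu$ is Lebesgue measure.

Devroye and Wise (1980) proved the consistency of a union of balls centered at the data. Rates under regularity conditions on the boundary of $S$ appear in Korostelev and Tsybakov (1993), Härdle, Park and Tsybakov (1995) and Biau, Cadre and Pelletier (2008).

Cuevas and Fraiman (1997) obtained rates with no geometric assumption, using the *plug-in* estimator $\{f_n>\alpha\}$ associated with a density estimator $f_n$. Their Theorem 1 rests on the inequality

$$
d_\mu(\{f_n>\alpha\},S)\le f^*(2\alpha)+\frac1\alpha\int|f_n-f|,\qquad f^*(t):=\mu(S\cap\{f\le t\}). \tag{1}
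$$

Suppose that $f$ has *sharpness order* $\gamma$, that is, $f^*(t)\asymp t^\gamma$ as $t\to0$. An $L_1$-rate $n^{-\rho}$ then gives any exponent below $\rho\gamma/(1+\gamma)$ for the support, with a threshold depending on $\rho$ and $\gamma$.

The closest later work is that of Patschkowski and Rohde (2016). They considered isotropic Hölder densities of order $s$, under an upper bound of order $t^\gamma$ for $f^*$ and a complexity condition on $S$. They showed that the minimax rate is $n^{-\gamma s/(s+d)}$ up to a logarithmic factor, using a local bandwidth which shrinks where $f$ is small. For plug-in estimation at a positive level, see Rigollet and Vert (2009).

**1.2. Beyond the $L_1$-error: our results.** The natural hypothesis behind (1) is smoothness in an integral norm, which allows jumps, peaks and oscillations. As far as we know, the minimax rate under such a hypothesis has not been determined. We prove three results.

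Theorem 1 is a substitute for (1) for kernel estimators, valid for every compactly supported density. Its stochastic term is exponentially small where $f$ is not small. Its bias term involves differences of any order, although the kernel is nonnegative.

Theorem 2 deduces the minimax rate when $f$ has smoothness $s_i$ in $L_{p_i}$, $p_i\ge1$, along the $i$th axis, and the radius of the class is large enough. In the isotropic case with finite $\gamma$, the class can be nonempty only if $s\le1/\gamma+1/p$, and the rate is then

$$
n^{-\gamma s/(s+d+d\gamma/p)}. \tag{2}
$$

Inserting the usual exponent $\rho=s/(2s+d)$ in (1) gives at best the exponent $\gamma s/[(1+\gamma)(2s+d)]$, which is always smaller. For $p=\infty$, (2) is the rate of Patschkowski and Rohde without the logarithmic factor.

Theorem 3 concerns the choice of the threshold and the bandwidths from the data. Under the two-sided sharpness condition of Cuevas and Fraiman, and with a large enough penalty constant, this choice costs only a constant factor.

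Theorems 1 and 2 are proved in Section 2 and Theorem 3 in Section 3. Section 4 discusses their scope.

## 2. Risk bounds and minimax $d_\mu$-rates.

For $h\in(0,\infty)^d$, write $H=h_1\cdots h_d$ and let $x/h$ denote coordinatewise division. We consider

$$
\hat f_{n,h}(x)=\frac1{nH}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\qquad S_n=S_n(h,\alpha)=\{\hat f_{n,h}>\alpha\}.
$$

**2.1. A universal inequality.** The only assumption in this subsection concerns the kernel.

(K1) $K$ is a bounded probability density, bounded away from zero on a neighborhood of the origin, with finite moments of all orders.

Let $e_1,\dots,e_d$ be the canonical basis. Put $\Delta_vf=f(\cdot+v)-f$, and let $\Delta_v^k$ be the $k$th iterate of this operator.

DEFINITION 1. The *truncated modulus* of order $k$ of $f$ is

$$
W_k(h,\alpha)=\max_{i\le d}\ \sup_{|u|\le h_i}\int\big(|\Delta^k_{ue_i}f|-\alpha\big)_+ .
$$

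**THEOREM 1.** *Assume* (K1) *and let $k\ge1$ be an integer. There is a constant $C=C(d,k,K)$ such that, for every density $f$ with compact support $S$, all $n$ and $h$, and all $\alpha>0$,*

$$
E\,d_\mu(S_n,S)\le C\Big\{f^*(C\alpha)+\frac{W_k(h,\alpha)}\alpha\Big\}+\int_Se^{-nHf/C}, \tag{3}
$$

$$
E\,P(S_n^c)\le C\big\{\alpha f^*(C\alpha)+W_k(h,\alpha)\big\}+\int_Sf\,e^{-nHf/C}. \tag{4}
$$

PROOF. The map $x\mapsto x/h$ multiplies densities and thresholds by $H$, divides volumes by $H$ and preserves $W_k$. We may therefore take $h=(1,\dots,1)$. Write

$$
W=W_k(h,\alpha),\qquad F=K*f=E\hat f_{n,h},\qquad Q_z=z+[-1,1]^d,\qquad m=dk.
$$

Constants depend only on $d,k,K$. Pointwise relations are understood almost everywhere.

Call $R$ a *remainder* if

$$
R(x)=\int|\Delta^k_{ue_i}f(x+y)|\,d\nu(i,u,y)
$$

for some probability measure $\nu$ on $\{1,\dots,d\}\times[-1,1]\times\mathbb R^d$. Mixtures of translates of remainders are remainders. By Jensen's inequality, every remainder satisfies

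$$
\int(R-\alpha)_+\le W,\qquad\text{and hence}\qquad\mu\{R>2\alpha\}\le W/\alpha. \tag{5}
$$

*Step 1: local polynomials.* We show that there are a single remainder $R$ and polynomials $\pi_z$ of total degree at most $m$ such that

$$
|f-\pi_z|\le C_0R\quad\text{on }Q_z,\qquad z\in\mathbb R^d. \tag{6}
$$

This is a pointwise form of Whitney's theorem. We obtain it by the classical method of Steklov means [see DeVore and Lorentz (1993)].

Fix $i$. Let $\zeta$ be the mean of $k$ independent uniform variables on $[0,1]$, and put

$$
g_i=f-(-1)^kE\Delta^k_{\zeta e_i}f=\sum_{j=1}^k(-1)^{j+1}\binom kjEf(\cdot+j\zeta e_i).
$$

On almost every line parallel to $e_i$, the function $Ef(\cdot+j\zeta e_i)$ has an absolutely continuous derivative of order $k-1$. Its $k$th derivative is $(k/j)^k\Delta^k_{(j/k)e_i}f$. Hence $|f-g_i|+|\partial_i^kg_i|\le CR_i'$ for some remainder $R_i'$.

Let $A_i$ be the operator which averages over the translations $ue_i$, $|u|\le2$. On each segment of $Q_z$ parallel to $e_i$, Taylor's formula gives a polynomial $\tau$ of degree less than $k$ with

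$$
|f-\tau|\le C(R_i'+A_iR_i').
$$

Let $\Pi_i$ act on each such segment as the $L_2$-projection onto the polynomials of degree less than $k$. It has a bounded integral kernel, so $|\Pi_ig|\le CA_i|g|$ on $Q_z$. Since $f-\Pi_if=(f-\tau)-\Pi_i(f-\tau)$, we get $|f-\Pi_if|\le CR_i$ on $Q_z$, where $R_i$ is a remainder independent of $z$. Now (6) follows, with $\pi_z=\Pi_1\cdots\Pi_df$, from

$$
f-\pi_z=\sum_{i=1}^d\Pi_1\cdots\Pi_{i-1}(f-\Pi_if).
$$

*Step 2: sublevel sets.* Let $Q$ be a closed cube and $\pi$ a polynomial of degree at most $m$ with $\max_Q|\pi|\ge3t>0$. We claim that

$$
\mu(Q\cap\{|\pi|<3t\})\le(6m^2)^d\,\mu(Q\cap\{2t\le|\pi|<3t\}). \tag{7}
$$

As in Brudnyi and Ganzburg (1973), we argue along rays issuing from a point of $Q$ where $|\pi|$ is largest. On each ray, the radii of the points of $Q\cap\{|\pi|<3t\}$ form finitely many intervals. If one of them has endpoints $r_0<r_1$, then $|\pi|=3t$ at $r_0$.

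By Markov's inequality for polynomials, the radial derivative of $\pi$ is at most $6m^2t/(r_1-r_0)$ in absolute value on this interval. Thus $|\pi|\ge2t$ on its initial fraction $\varepsilon=1/(6m^2)$. Since $r_0+\varepsilon(r-r_0)\ge\varepsilon r$, a change of variables gives

$$
\int_{r_0}^{r_0+\varepsilon(r_1-r_0)}r^{d-1}\,dr\ge\varepsilon^d\int_{r_0}^{r_1}r^{d-1}\,dr .
$$

Summing over the intervals and integrating over the directions proves (7).

*Step 3: each cube lies almost inside or almost outside $S$.* Put $t=2C_0\alpha$ and

$$
B=\{R>2\alpha\}\cup(S\cap\{f\le4t\}),\qquad M=f^*(4t)+W/\alpha .
$$

Then $\mu(B)\le M$ by (5). Also, $|f-\pi_z|\le t$ on $Q_z\cap\{R\le2\alpha\}$. Call $Q_z$ *low* if $\max_{Q_z}|\pi_z|<3t$, and *high* otherwise.

If $Q_z$ is low, then $Q_z\cap S\subset B$. Suppose that $Q_z$ is high, and consider its points with $R\le2\alpha$. Those outside $S$ satisfy $|\pi_z|\le t$. Those with $2t\le|\pi_z|<3t$ satisfy $t\le f\le4t$, so they belong to $B$. Hence (7) gives

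$$
\mu(Q_z\setminus S)\le C\mu(B\cap Q_z)\qquad\text{for every high cube.} \tag{8}
$$

In both cases, $\mu(Q_z\cap S)\,\mu(Q_z\setminus S)\le C\mu(B\cap Q_z)$.

Let $\varphi(v)=\mu((S-v)\setminus S)$. Integrating the last inequality over $z\in\mathbb R^d$, we obtain

$$
\int\varphi(v)\prod_i(2-|v_i|)_+\,dv\le CM.
$$

The function $\varphi$ is subadditive. Averaging $\varphi(v)\le\varphi(w)+\varphi(v-w)$ over $w\in[-\frac12,\frac12]^d$ shows that $\varphi\le CM$ on that cube. By subadditivity again,

$$
\varphi(v)\le C(1+|v|)M,\qquad v\in\mathbb R^d. \tag{9}
$$

*Step 4: the error outside $S$.* Let $U$ be the union of the low cubes $Q_z$ with $z\in\mathbb Z^d$. By (8), $\mu(S^c\setminus U)\le CM$.

Fix $v\in\mathbb R^d$ and one of these low cubes. Put $\ell=\lfloor|v|\rfloor+1$ and $z_j=z+jv/\ell$ for $0\le j\le\ell$. The cubes $Q_{z_{j-1}}$ and $Q_{z_j}$ share a unit cube $Q'$, on which $|\pi_{z_j}-\pi_{z_{j-1}}|\le2C_0R$. By equivalence of norms, every polynomial $\pi$ of degree at most $m$ satisfies

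$$
|\pi(y)|\le C(1+\operatorname{dist}(y,Q'))^m\int_{Q'}|\pi|.
$$

Apply this to $\pi_z$ and to the successive differences. For $x\in Q_z$ we get

$$
\begin{aligned}
f(x+v)&\le C_0R(x+v)+C\ell^m\Big\{\alpha+\sum_{j=1}^{\ell}\int_{[-2,2]^d}R(x+jv/\ell+w)\,dw\Big\}\\
&\le C\ell^{m+1}\{\alpha+R_v(x)\},
\end{aligned}
$$

where $R_v$ is a remainder independent of $z$.

On $S^c$, the function $f(\cdot+v)$ vanishes outside a set of measure $\varphi(v)$. Since $\alpha+R_v\le2\alpha+(R_v-\alpha)_+$, (5) and (9) yield

$$
\int_{U\setminus S}f(x+v)\,dx\le C\ell^{m+1}\{2\alpha\varphi(v)+W\}\le C(1+|v|)^{m+2}\alpha M .
$$

We integrate against $K(-v)\,dv$ and add the contribution of $S^c\setminus U$. This gives

$$
\int_{S^c}\min(1,F/\alpha)\le CM. \tag{10}
$$

Since $\Pr\{\hat f_{n,h}(x)>\alpha\}\le\min(1,F(x)/\alpha)$, we conclude that $E\mu(S_n\setminus S)\le CM$.

*Step 5: the error inside $S$.* Choose $r\le1/2$ such that $K$ is bounded away from zero on the ball of radius $r$. Given $x$, let $z$ be a nearest integer point. Equivalence of norms gives $|\pi_z(x)|\le C\int_{|y-x|\le r}|\pi_z(y)|\,dy$. Using (6) twice, we obtain

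$$
f\le C_1(F+\tilde R), \tag{11}
$$

where $\tilde R=(R+K*R)/2$ is a remainder.

On $S'=\{f>4C_1\alpha,\ f\ge2C_1\tilde R\}$ we have $F\ge f/(2C_1)>2\alpha$. Chernoff's bound for variables in $[0,\|K\|_\infty]$ then gives, for $x\in S'$,

$$
\Pr\{x\notin S_n\}\le\Pr\{\hat f_{n,h}(x)\le F(x)/2\}\le e^{-nF(x)/(8\|K\|_\infty)}\le e^{-nf(x)/C}.
$$

At a point of $S\setminus S'$, either $f\le4C_1\alpha$, or else $\tilde R>2\alpha$ and $f\le4C_1(\tilde R-\alpha)$. By (5),

$$
\mu(S\setminus S')\le f^*(4C_1\alpha)+W/\alpha,\qquad P(S\setminus S')\le4C_1\{\alpha f^*(4C_1\alpha)+W\}.
$$

These bounds and Step 4 prove (3) and (4). □

REMARKS. (a) The last term of (3) is at most $f^*(\alpha)+\mu(S)e^{-nH\alpha/C}$. The corresponding part of (1) is typically of order $\alpha^{-1}(nH)^{-1/2}$.

(b) The order $k$ does not enter the estimator. A nonnegative kernel cannot exploit more than two derivatives when estimating $f$, but here the relevant comparisons, such as (11), are needed only up to constant factors.

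(c) Inequality (7) takes the place of a shape restriction. A polynomial cannot rise from near zero without passing through intermediate values on a set of comparable measure, and $f^*$ controls that measure.

**2.2. Minimax rates under smoothness restrictions.** Let $s\in(0,\infty)^d$, $p\in[1,\infty]^d$, $\gamma\in(0,\infty]$ and $L\ge1$. Put $k=\lfloor\max_is_i\rfloor+1$. We use the following conditions.

(N) $\|\Delta^k_{ue_i}f\|_{p_i}\le L|u|^{s_i}$ for all $u\in\mathbb R$ and $i\le d$.

(M1) $f^*(t)\le Lt^\gamma$ for all $t>0$. If $\gamma=\infty$, we require instead that $f\ge1/L$ a.e. on $S$.

(M2) $f^*(t)\ge t^\gamma/L$ for $0<t\le1$. If $\gamma=\infty$, we require instead that $\mu(S)\ge1/L$.

Condition (N) is the anisotropic Nikolskii condition; see Goldenshluger and Lepski (2014) for its use in density estimation. Condition (M1) is a margin condition in the sense of Polonik (1995), and it implies $\mu(S)\le2L$. For finite $\gamma$, a density has sharpness order $\gamma$ exactly when (M1) and (M2) hold for some $L$.

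DEFINITION 2. The class $\mathcal F$ consists of the compactly supported densities satisfying (N) and (M1). The subclass $\mathcal F_0$ consists of those which also satisfy (M2).

Put $a=\sum_i1/s_i$ and $b=\sum_i1/(s_ip_i)$. Let $\theta=\gamma/(1+\gamma)$, with $\theta=1$ if $\gamma=\infty$.

**THEOREM 2.** (a) *If $\mathcal F$ is nonempty, then*

$$
s_i\le1/\gamma+1/p_i,\qquad i=1,\dots,d. \tag{12}
$$

*For the remaining parts assume* (12), *and let*

$$
r_n=n^{-\gamma/(1+a+\gamma b)}\ \text{ if }\gamma<\infty,\qquad r_n=(\log n/n)^{1/b}\ \text{ if }\gamma=\infty .
$$

(b) *Under* (K1), *there are nonrandom sequences $h$ and $\alpha$ such that, for large $n$,*

$$
\sup_{\mathcal F}E\,d_\mu(S_n,S)\le Cr_n,\qquad\sup_{\mathcal F}E\,P(S_n^c)\le Cr_n^{1/\theta}.
$$

(c) *If $L\ge L_0(d,s,p,\gamma)$, then, for large $n$, every estimator $T_n$ satisfies*

$$
\sup_{\mathcal F_0}E\,d_\mu(T_n,S)\ge c\,r_n .
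$$

*The positive constants $c$ and $C$ depend only on $d,s,p,\gamma,L$ and $K$.*

PROOF. Since $(y-\alpha)_+\le\alpha(y/\alpha)^{p_i}$ for $y\ge0$, condition (N) gives

$$
W_k(h,\alpha)/\alpha\le\max_i\,(Lh_i^{s_i}/\alpha)^{p_i}. \tag{13}
$$

A term with $p_i=\infty$ is read as $0$ if its base is at most $1$, and as $\infty$ otherwise.

(a) In the original coordinates, (9) implies

$$
\varphi(h_ie_i)\le C\{f^*(C\alpha)+W_k(h,\alpha)/\alpha\}.
$$

If (12) fails for some $i$, choose $\beta$ with $1/\gamma<\beta<s_i-1/p_i$. Take $h_i=u$ and $\alpha=u^\beta$. Take the other bandwidths so small that their terms in (13) are at most $u^2$. Then $\varphi(ue_i)=o(u)$ as $u\downarrow0$.

Subadditivity now forces $\varphi(ue_i)=0$ for all $u>0$. This is impossible, since $\varphi(ue_i)=\mu(S)>0$ for large $u$.

(b) Suppose first that $\gamma<\infty$. Put

$$
t=n^{-1/(1+a+\gamma b)},\qquad h_i^*=(t^{1+\gamma/p_i}/L)^{1/s_i}.
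$$

Take any $h$ with $h_i^*/2\le h_i\le h_i^*$, and let $\alpha=1/(nH)$. Then $t\le\alpha\le2^dL^at$, and (13) gives $W_k(h,\alpha)\le W_k(h,t)\le t^{1+\gamma}$. For $y>0$,

$$
\int_Se^{-f/y}=\int_0^\infty f^*(yu)e^{-u}\,du\le Cy^\gamma,\qquad\int_Sfe^{-f/y}\le2y\int_Se^{-f/(2y)}\le Cy^{1+\gamma}.
$$

Theorem 1 now gives both bounds, since $t^\gamma=r_n$.

If $\gamma=\infty$, then (12) gives $s_ip_i\le1$, so $b\ge d$. For a constant $A$, put

$$
h_i^*=(A\log n/n)^{1/(bs_ip_i)}.
$$

Take again any $h$ with $h_i^*/2\le h_i\le h_i^*$, and let $\alpha=\log n/(nH)\in[1/A,2^d/A]$. Choose $A$ so large that $C\alpha<1/L$, where $C$ is the constant of Theorem 1. Then $f^*(C\alpha)=0$, and $e^{-nHf/C}\le1/n$ on $S$. By (13), $W_k(h,\alpha)=O(r_n)$. Both bounds follow.

(c) We use a variant of Assouad's method. Consider $N$ groups of $G\ge2$ compact cells, all of measure $v$ and with pairwise null intersections. On the $l$th cell of the $j$th group place a function $\psi_{jl}$ of integral $q$, positive a.e. on the cell and zero elsewhere. Let $f_0\ge0$ have integral $1-N(G-1)q$ and a compact support which meets the cells in a null set. Put

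$$
f_w=f_0+\sum_{j=1}^N\sum_{l\ne w_j}\psi_{jl},\qquad w\in\{1,\dots,G\}^N .
$$

Under the uniform prior on $w$, the posterior law of $w_j$ is uniform on the cells of group $j$ which contain no observation. Suppose that there are $e\ge2$ such cells. At almost every point of them, any decision about membership in $S$ is wrong with posterior probability at least $1/e$. The group then contributes at least $v$ to the posterior risk.

Let $Y$ count the empty cells of group $j$ other than cell $w_j$. Its mean is $\nu=(G-1)(1-q)^n$. The indicators being counted are negatively correlated, because $1-2q\le(1-q)^2$. Hence $EY^2\le\nu+\nu^2$, and $\Pr\{Y\ge1\}\ge\nu/(1+\nu)$. Consequently,

$$
\max_wE_w\,d_\mu(T_n,S)\ge Nv\,\frac\nu{1+\nu}. \tag{14}
$$

*The case $\gamma<\infty$.* Let $\psi(x)=(1-|x|^2)_+^{1/\gamma}$. Then $\mu\{0<\psi\le y\}\asymp\min(y^\gamma,1)$, and

$$
\|\Delta^k_{ue_i}\psi\|_{p_i}\le C|u|^{s_i}. \tag{15}
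$$

It is enough to check (15) for $|u|\le1$. The points within distance $2k|u|$ of the unit sphere have measure $O(|u|)$. There the difference is $O(|u|^{1/\gamma})$, which suffices by (12). At an interior point at distance $r>2k|u|$ from the sphere, the difference is at most

$$
C|u|^kr^{1/\gamma-k}\le C|u|^kr^{s_i-1/p_i-k}.
$$

This has $L_{p_i}$-norm $O(|u|^{s_i})$ on that region, since $k>s_i$. Elsewhere the difference vanishes.

Take $t$ as in (b) and $h_i=t^{(1+\gamma/p_i)/s_i}$. Then $nHt=1$, and $H\le t^\gamma$ by (12). Let

$$
G=2,\qquad N=\lfloor t^\gamma/H\rfloor,\qquad\psi_{jl}(x)=t\,\psi\big((x-z_{jl})/h\big).
$$

The centers $z_{jl}$ are distinct points of the lattice $\prod_i3h_i\mathbb Z$ with $|z_{jl}|>2$. Let $f_0$ be the required multiple of $\psi$. Since $Nq\to0$, the multiplier tends to $1/\int\psi$.

For $|u|\le h_i$, the supports of the functions $\Delta^k_{ue_i}\psi_{jl}$ have bounded overlap. So (15) gives

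$$
\|\Delta^k_{ue_i}(f_w-f_0)\|_{p_i}\le Ct(NH)^{1/p_i}(|u|/h_i)^{s_i}\le C|u|^{s_i}.
$$

For $|u|>h_i$, this norm is at most $2^k\|f_w-f_0\|_{p_i}\le Ch_i^{s_i}\le C|u|^{s_i}$.

The small bumps contribute at most $CNH(y/t)^\gamma\le Cy^\gamma$ to $f_w^*(y)$. The contribution of $f_0$ has exact order $\min(y^\gamma,1)$. Thus every $f_w$ belongs to $\mathcal F_0$ when $L$ is large enough.

Finally, $q=n^{-1}\int\psi$, so $\nu$ stays bounded away from zero. Since $Nv\asymp t^\gamma=r_n$, (14) gives the result.

*The case $\gamma=\infty$.* Put

$$
G=\big\lceil(8bn/\log n)^{1/b}\big\rceil,\qquad h_i=1/\big\lceil G^{1/(s_ip_i)}\big\rceil,\qquad N=\lfloor1/(GH)\rfloor .
$$

Then $H\le G^{-b}\le1/G$, and $1/(2G)\le NH\le1/G$. Divide $[0,1]^d$ into cells with sides $h_i$, and form $N$ disjoint groups of $G$ cells. Let $f_w$ be uniform on the cube with cell $w_j$ removed from each group $j$.

The positive value of $f_w$ lies in $[1,2]$. Since $s_ip_i\le1$ and $h_i^{-s_ip_i}\le2G$,

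$$
\|\Delta_{ue_i}f_w\|_{p_i}^{p_i}\le C\{\min(|u|,1)+NH\min(|u|/h_i,1)\}\le C|u|^{s_ip_i}.
$$

The $k$th difference has norm at most $2^{k-1}$ times that of the first. So $f_w\in\mathcal F_0$ for large $L$.

Here $q\le2H\le\log n/(4bn)$. For large $n$, therefore,

$$
\nu\ge(G-1)e^{-2nq}\ge(G-1)n^{-1/(2b)}\longrightarrow\infty.
$$

Since $Nv=NH\asymp r_n$, (14) completes the proof. □

REMARKS. (a) For isotropic Hölder classes, the restriction (12) is Lemma 4.2 of Patschkowski and Rohde (2016). The idea that low densities call for smaller bandwidths is also theirs. Part (b) shows that one global bandwidth vector suffices for estimating the support.

(b) The case of finite $p$ does not follow from the Hölder case by embedding. The rate (2) equals the Hölder rate for smoothness $s/(1+\gamma/p)$, which is at least $s-1/p$ by (12). Embedding gives only smoothness $s-d/p$. This yields a polynomially slower rate for $d\ge2$, and no rate if $s\le d/p$.

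(c) For example, take $d=s=2$ and $p=\gamma=1$, where no Hölder condition is implied. The minimax rate is $n^{-1/3}$, whereas (1) with $\rho=1/3$ gives $n^{-1/6}$.

## 3. Data-driven choice of the tuning parameters.

Cuevas and Fraiman (1997, Section 4.1) suggested tuning an estimate through the probability left outside it; see also Baíllo, Cuevas and Justel (2000). We balance this probability against volume, as is done for minimum volume sets by Scott and Nowak (2006). The correct balance depends on $\theta$, and (M2) allows us to estimate it. Singh, Scott and Nowak (2009) also used a two-sided condition to obtain adaptation, for level sets in the Hausdorff metric.

For convenience, suppose that the sample has size $2n$. From its first half we construct a probability density $g$, called the *pilot*, and a finite family $\mathcal T$ of sets of finite measure. With the second half we compute

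$$
\hat p(T)=\frac{1+\#\{j>n:X_j\notin T\}}n .
$$

Let $\Lambda\ge3$ be a penalty constant, which may depend on $n$. Put $\delta=(\log\Lambda)^{-1/2}$ and $\eta=n^{-\delta}$. Define

$$
V_g(x)=\inf\Big\{\mu(T):\int_{T^c}g\le x\Big\},\qquad\Gamma=V_g(\eta^2)-V_g(\eta).
$$

Let $\hat\theta$ be the point of $[0,1]$ nearest to $\log\Gamma/\log\eta$, with $\hat\theta=1$ if $\Gamma=0$. Our estimator is

$$
\hat S\in\operatorname*{arg\,min}_{T\in\mathcal T}\big\{\mu(T)+\Lambda\,\hat p(T)^{\hat\theta}\big\}. \tag{16}
$$

For kernel estimators we add one assumption.

(K2) $K(x)$ is a nonincreasing function of $|x|$.

**THEOREM 3.** (a) *Let $f$ have compact support and satisfy* (M1) *and* (M2). *Let $f_n$ be any estimators which are probability densities and satisfy $\int|f_n-f|=O_P(n^{-\rho})$, with $0<\rho\le1$. Take $g=f_n$, and let $\mathcal T$ consist of the sets $\{f_n>2^{-j}\}$, $0\le j\le\log_2n$. There is $\Lambda_0=\Lambda_0(L,\rho)$ such that, if $\Lambda_0\le\Lambda\le n$,*

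$$
d_\mu(\hat S,S)=O_P(\Lambda^2n^{-\rho\theta}).
$$

(b) *Assume* (K1), (K2) *and* (12). *Let $g$ be the kernel estimator with all bandwidths equal to $n^{-1/(2d)}$. Let $\mathcal T$ consist of the sets*

$$
S_n\big(h,\lambda/(nH)\big),\qquad\lambda\in\{1,\log n\},\quad h\in\{2^{-j}:0\le j\le2\log_2n\}^d .
$$

*There is $\Lambda_0$, depending only on $d$, an upper bound for $L$ and a lower bound for $\min_is_i$, such that for large $n$ and $\Lambda_0\le\Lambda\le n$,*

$$
\sup_{\mathcal F_0}E\,d_\mu(\hat S,S)\le C\Lambda^2r_n .
$$

*Here $C$ does not depend on $n$ or $\Lambda$.*

PROOF. We first prove an oracle inequality under (M1) and (M2). Suppose that $\mathcal T$ is a union of $J$ chains under inclusion. Let $E'$ denote expectation given the first half of the sample. We claim that, on the event $\Omega=\{\int|g-f|\le\eta^2\}$,

$$
E'd_\mu(\hat S,S)\le\min_{T\in\mathcal T}\big\{\mu(T\setminus S)+\Lambda^2P(T^c)^\theta\big\}+C\Lambda^2\Big(\frac{\log 2J}n\Big)^\theta, \tag{17}
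$$

provided that $n\ge n_0(\gamma,L)$ and $\exp\{(1+\log8L)^2\}\le\Lambda\le n$.

*Step 1: volume and probability.* Let $D(x)=\sup\{\mu(A):A\subset S,\ P(A)\le x\}$, so that $V_f=\mu(S)-D$. Then

$$
D(x)\le2Lx^\theta\quad(x>0),\qquad D(x)\ge x^\theta/(2L)\quad(0<x\le1). \tag{18}
$$

For finite $\gamma$, put $y=x^{1/(1+\gamma)}$. The upper bound follows from $\mu(A)\le f^*(y)+P(A)/y$. For the lower bound, take a subset of $S\cap\{f\le y\}$ of measure $y^\gamma/L$.

For $\gamma=\infty$, the upper bound follows from $\mu(A)\le LP(A)$. The set $S\cap\{f\le2L\}$ has measure at least $1/(2L)$, and a subset of measure $x/(2L)$ gives the lower bound.

*Step 2: accuracy of $\hat\theta$.* On $\Omega$, the integrals of $f$ and $g$ over any set differ by at most $\eta^2/2$. Hence

$$
D(\eta/2)-D(2\eta^2)\le\Gamma\le D(2\eta).
$$

Since $\Lambda\le n$, we have $\eta\le e^{-\sqrt{\log n}}$. For $n\ge n_0$, (18) therefore gives $\eta^\theta/(8L)\le\Gamma\le8L\eta^\theta$. It follows that $|\hat\theta-\theta|\le\log(8L)/(\delta\log n)$. With $\kappa=(8L)^{1/\delta}$, we obtain

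$$
\kappa^{-1}x^\theta\le x^{\hat\theta}\le\kappa x^\theta,\qquad1/n\le x\le2. \tag{19}
$$

The lower bound imposed on $\Lambda$ ensures that $\Lambda\ge8L\kappa$.

*Step 3: accuracy of $\hat p$.* Let

$$
\xi=\max_{T\in\mathcal T}\,n\{P(T^c)-2\hat p(T)\}_+.
$$

In a given chain, let $A_j$ be the smallest complement $T^c$ with $nP(T^c)\ge j$, when there is one. Suppose that some $T$ in this chain satisfies $n\{P(T^c)-2\hat p(T)\}>x\ge0$. Then $j=\lfloor nP(T^c)\rfloor$ exceeds $x$, and $A_j$ contains fewer than $j/2$ points of the second half of the sample.

By Chernoff's bound, the latter event has conditional probability at most $e^{-j/8}$. Summing over $j>x$ and over the chains bounds the conditional probability of $\{\xi>x\}$ by $9Je^{-x/8}$. Thus $E'\xi\le C\log2J$.

*Step 4: proof of* (17). By (18), (19) and (16), for every $T\in\mathcal T$,

$$
\begin{aligned}
d_\mu(\hat S,S)&=\mu(\hat S)-\mu(S)+2\mu(S\setminus\hat S)\\
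&\le\mu(\hat S)-\mu(S)+8L\,\hat p(\hat S)^\theta+4L(\xi/n)^\theta\\
&\le\mu(\hat S)-\mu(S)+\Lambda\,\hat p(\hat S)^{\hat\theta}+4L(\xi/n)^\theta\\
&\le\mu(T\setminus S)+\Lambda^2\hat p(T)^\theta+4L(\xi/n)^\theta .
\end{aligned}
$$

Since $E'\hat p(T)=P(T^c)+1/n$, Jensen's inequality gives (17). Whether or not $\Omega$ occurs, (16) also implies

$$
d_\mu(\hat S,S)\le\min_{T\in\mathcal T}\mu(T\setminus S)+2\Lambda+4L. \tag{20}
$$

*Step 5: proof of* (a). Here $J=1$. Enlarge $\Lambda_0$ so that $\delta\le\rho/4$; then $\Pr(\Omega)\to1$. With $\varepsilon=\int|f_n-f|$, the set $T=\{f_n>\alpha\}$ satisfies

$$
\mu(T\setminus S)\le\varepsilon/\alpha,\qquad P(T^c)\le2\alpha f^*(2\alpha)+2\varepsilon .
$$

If $\gamma<\infty$, take a dyadic $\alpha\asymp n^{-\rho/(1+\gamma)}$. If $\gamma=\infty$, take a fixed dyadic $\alpha<1/(2L)$. The right-hand side of (17) is then $O_P(\Lambda^2n^{-\rho\theta})$. The conditional Markov inequality proves (a).

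*Step 6: proof of* (b). We begin with the pilot. Let $\sigma=\min(1/2,s_1,\dots,s_d)$. The function $\Delta^k_{ue_i}f$ vanishes outside a set of measure at most $2(k+1)L$, and its $L_1$-norm is at most $2^k$. So (N) and Hölder's inequality give $\|\Delta^k_{ue_i}f\|_1\le C|u|^\sigma$ for all $u$.

We lower the order of the difference by Marchaud's argument. Expanding $\Delta_{2v}^j=(2+\Delta_v)^j\Delta_v^j$ shows that

$$
\|\Delta_v^jf\|_1\le2^{-j}\|\Delta_{2v}^jf\|_1+C_j\|\Delta_v^{j+1}f\|_1 .
$$

Iterate this along $v,2v,4v,\dots$, successively for $j=k-1,\dots,1$. Since $\sigma<1$, we obtain $\|\Delta_{ue_i}f\|_1\le C|u|^\sigma$.

The $L_1$-bias of $g$ is therefore at most $Cn^{-\rho}$, where now $\rho=\sigma/(2d)\le1/4$. Also,

$$
E\int_S|g-Eg|\le\big(\|K\|_\infty\,\mu(S)\,n^{-1/2}\big)^{1/2}.
$$

As $\int|g-f|=2\int_S(f-g)_+$, it follows that $E\int|g-f|\le Cn^{-\rho}$.

One observation changes $\int|g-f|$ by at most $2/n$. By the bounded differences inequality, this error exceeds its mean by $x$ with probability at most $e^{-nx^2/2}$ [Devroye (1991)]. Enlarge $\Lambda_0$ so that $\delta\le\rho/4$. Then $\eta^2\ge n^{-\rho/2}$, and $\Pr(\Omega^c)\le1/n$ for large $n$, uniformly on $\mathcal F_0$.

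For large $n$, the family $\mathcal T$ contains one of the estimators constructed in the proof of Theorem 2(b). That theorem, (17), (20) and Jensen's inequality give

$$
E\,d_\mu(\hat S,S)\le C\Lambda^2\Big\{r_n+\Big(\frac{\log2J}n\Big)^\theta\Big\}.
$$

It remains to absorb the last term. By (12),

$$
r_n^{1/\theta}\ge n^{-(1+\gamma)/(1+d\gamma)}\ \text{ if }\gamma<\infty,\qquad r_n\ge n^{-1/d}\ \text{ if }\gamma=\infty .
$$

For $d\ge2$ this suffices, because $J\le2(1+2\log_2n)^d$. For $d=1$, the candidates are the sets $\{x:\sum_jK((x-X_j)/h)>\lambda\}$. By (K2) they increase with $h$, so we may take $J=2$. The last term is again $O(r_n)$. □

COMMENTS. (a) Part (a) is a data-driven counterpart of Theorem 1(c) of Cuevas and Fraiman (1997). It reaches the limiting exponent of that theorem for an arbitrary density estimator.

(b) In part (b), one fixed $\Lambda$ gives the order $r_n$ simultaneously for all admissible $\gamma$, $p$ and $s$, as long as $L$ and $1/\min_is_i$ stay below given bounds. If no such bounds are available, let $\Lambda=\Lambda_n\to\infty$ as slowly as desired. The same estimator then has risk $O(\Lambda_n^2r_n)$ on every class $\mathcal F_0$.

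## 4. Final remarks.

**4.1. Densities which are not smooth.** The derivation of (10) and (11) does not use $\int f=1$. Both inequalities persist, with other constants, when $f$ is multiplied by a function lying between two positive constants. In Theorem 1 we may therefore compute $W_k$ from any function $\tilde f$ with $f/A\le\tilde f\le Af$, letting $C$ depend also on $A$.

For instance, suppose that $S$ has finite perimeter and that $f$ is bounded above and away from zero on $S$. Taking $\tilde f=I_S$ and $k=1$ gives $W_1(h,\alpha)=O(\max_ih_i)$. A small constant threshold and bandwidths equal to a large multiple of $(\log n/n)^{1/d}$ then give a risk of that same order. The standardness assumption in Theorem 2 of Cuevas and Fraiman (1997) is not needed here, although that theorem does not require an upper bound on $f$.

**4.2. Limitations.** Theorem 2 determines the order of the minimax risk, not its constant. Additional smoothness of the boundary can allow faster rates, as in Härdle, Park and Tsybakov (1995). Theorem 3 uses (M2), and we make no claim about adaptation over the larger classes $\mathcal F$. The value of $\Lambda_0$ given by the proof is large, so (16) would need calibration before practical use.
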